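Claude

*Autonomous unpublished manuscript*

UDC 519.8

# LINE SEARCH ON THE GAP FAILS AT SADDLE POINTS WITH ONE ACTIVE CONSTRAINT

**Abstract.** Dem'yanov's conditional gradient method seeks a saddle point on a product of strictly convex sets by line search on the gap function. We show that its convergence theorem fails for every strongly concave-convex $C^2$ problem in which one component of the saddle point is interior and the other has a nonzero partial gradient. So does every line search that keeps the ratio of the two steps bounded and secures a fixed fraction of the best decrease. With a bounded ratio the gap on these problems cannot be $o(1/k)$, unless the boundary component is hit exactly, and we find the sharp constant. A line search that forbids the gap to fall too quickly converges for all concave-convex $C^2$ functions. For strongly concave-convex functions on two strongly convex sets, the steps $2/(k+2)$ give a gap $O(1/k)$, uniformly in the dimensions and in the position of the saddle point.

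**1°. Formulation of the problem.** Let $\Omega_X\subset E_n$ and $\Omega_Y\subset E_m$ be strictly convex compact sets with interior points. Put $\Omega=\Omega_X\times\Omega_Y$ and $\Delta=\operatorname{diam}\Omega$. Let $f(X,Y)$ be twice continuously differentiable near $\Omega$, and on $\Omega$ concave in $X$ and convex in $Y$. Write
$$Z=(X,Y),\qquad P=\partial f/\partial X,\qquad Q=-\partial f/\partial Y,\qquad G=(P,Q).$$
A prime or an index marks the point at which a quantity is evaluated. For some $L>0$ and $\mu\ge0$,
$$|G'-G|\le L|Z'-Z|,\qquad \langle G'-G,Z'-Z\rangle\le-\mu|Z'-Z|^2. \tag{1}$$

Let $\theta_1$ maximize $\langle P,\cdot\rangle$ on $\Omega_X$, and let $\theta_2$ maximize $\langle Q,\cdot\rangle$ on $\Omega_Y$. For a nonzero gradient the maximizer is a unique boundary point, which depends continuously on the direction of the gradient. For a zero gradient we allow any boundary point, except in 4°. Put
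$$U=\theta_1-X,\quad V=\theta_2-Y,\quad \theta=(\theta_1,\theta_2),\quad D=(U,V),$$
$$\psi=\langle P,U\rangle,\qquad \chi=\langle Q,V\rangle,\qquad H=\psi+\chi .$$
The **gap** $H$ is continuous and nonnegative, and it vanishes exactly at saddle points. We study the processes
$$X_{k+1}=X_k+\alpha_kU_k,\qquad Y_{k+1}=Y_k+\beta_kV_k,\qquad \beta_k=\lambda_k\alpha_k, \tag{2}$$
where $\alpha_k,\beta_k\in[0,1]$ and $0\le\lambda_k\le\rho$ for a fixed $\rho>0$.

Dem'yanov [1] takes $\lambda_k=2$ if $\langle f_{XY}V_k,U_k\rangle<0$ and $\lambda_k=1/2$ otherwise, and chooses $\alpha_k$ to minimize $H_{k+1}$. (The text of [1] leaves $H$ undefined. Its expansion there identifies it as the gap, which is $\psi-\varphi$ in that notation.) Theorem 4 of [1] asserts, without a printed proof, that this process converges to a saddle point.

Call the problem **mixed** if $\mu>0$ and its saddle point $Z^*$ satisfies
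$$d:=\operatorname{dist}(X^*,\partial\Omega_X)>0,\qquad Q^*\ne0 .$$
Then $P^*=0$ and $\theta_2^*=Y^*$. In 2° we show that the assertion of [1] fails on every mixed problem. In 3° we bound what any other choice of steps can achieve. In 4° and 5° we show that the order of this bound is attained when the sets are strongly convex.

Gidel, Jebara and Lacoste-Julien [2] obtained a geometric rate for (2) on strongly convex sets when both partial gradients stay away from zero. They also treated interior saddle points under weak coupling. Neither hypothesis admits a mixed problem. Hough [3] proved convergence on all convex compact sets for equal, vanishing, nonsummable steps. His rates require $\Omega$ itself to be strongly convex, which a product never is. Harks [4] obtained rates on polytopes. Jamming of exact line searches is known from individual examples in nonsmooth minimization [5], and Hammond [6] showed that a different line search can fail for saddle problems on polytopes.

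We use three elementary inequalities. Since $\langle Q,\theta_2'-Y\rangle\le\chi$,
$$\chi'\le\chi+\langle Q'-Q,V'\rangle-\langle Q,Y'-Y\rangle, \tag{3}$$
and likewise for $\psi$ and $H$. Applying (1) through the point $(X',Y)$ gives
$$\mu|X'-X|\le|P'-P|+L|Y'-Y|. \tag{4}$$
If $Z'=Z+\gamma D$ with $0<\gamma\le1$, then $H'=(1-\gamma)\langle G',D\rangle+\langle G',\theta'-\theta\rangle$, so
$$H'\le(1-\gamma)(H-\mu\gamma|D|^2)+\langle G',\theta'-\theta\rangle. \tag{5}$$
The last term is at most $\langle G'-G,\theta'-\theta\rangle$, and this bound holds in each of the two components.

**2°.** Let the problem be mixed. Write $Z(\alpha)=Z+\alpha(U,\lambda V)$, where $0\le\lambda\le\rho$ and $\alpha,\lambda\alpha\in[0,1]$.

**Theorem 1.** *Suppose that for some $\eta>0$ all steps of (2) satisfy*
$$H_k-H_{k+1}\ge\eta\,\bigl[H_k-\min_\alpha H(Z_k(\alpha))\bigr]. \tag{6}$$
*Then $Z_k\to Z^*$ is possible only if $Y_k=Y^*$ for all large $k$. Moreover, $\lim H_k>0$ for every initial point sufficiently close to $Z^*$ with $Y_0\ne Y^*$.*

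The method of [1] is covered with $\eta=1$, $\rho=2$.

**Lemma 1.** *Let $Z'=Z(\alpha)$. As $Z\to Z^*$, uniformly in $\lambda$ and $\alpha$,*
$$\psi\ge(d-o(1))|P|,\qquad (\mu d-o(1))\,\alpha\le|P|+|P'|. \tag{7}$$
*There is also $c>0$ such that, for all $Z$ near $Z^*$,*
$$H'\le H-c\alpha\qquad\text{for }0\le\alpha\le c|P|. \tag{8}$$

**Proof.** The ball of radius $d-o(1)$ about $X$ lies in $\Omega_X$. This gives the bound on $\psi$, and also $|U|\ge d-o(1)$. Since $Q^*\neq0$, we have $V\to0$. By (4), $(\mu|U|-L\rho|V|)\alpha\le|P'-P|$, which proves (7).

Put $W=(U,\lambda V)$. Then $|W|\ge d/2$ near $Z^*$, and $\langle G,W\rangle\ge0$. By (3) and (1),
$$H'-H\le\langle G'-G,D'\rangle\le-\alpha|W|\,\bigl(\mu|W|-L|D'-W|\bigr),$$
where
$$|D'-W|\le|\theta_1'-\theta_1|+\alpha\Delta+|V'|+\rho|V| .$$
If $0<\alpha\le c|P|$, then $|P'-P|\le cL(1+\rho)\Delta|P|$. The maximizer is uniformly continuous on the sphere of directions. So for small $c$ we have $|\theta_1'-\theta_1|\le\mu d/(8L)$, however small $P$ may be. The other three terms tend to zero as $Z\to Z^*$. Thus $H'-H\le-\alpha\mu d^2/8$ near $Z^*$, and it remains to take $c\le\mu d^2/8$. ∎

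**Proof of Theorem 1.** Put $\delta_k=\langle Q^*,Y^*-Y_k\rangle$. The point $Y^*$ is the unique maximizer of $\langle Q^*,\cdot\rangle$ on $\Omega_Y$. Hence $\delta_k>0$ unless $Y_k=Y^*$, and
$$\delta_{k+1}\ge(1-\beta_k)\delta_k. \tag{9}$$

Suppose $Z_k\to Z^*$. By (6) and (8), $H_k-H_{k+1}\ge\eta c^2|P_k|$ for large $k$, so $\sum|P_k|<\infty$. By (7), $\sum\alpha_k<\infty$, and therefore $\sum\beta_k<\infty$. Now (9) is compatible with $\delta_k\to0$ only if $\delta_k=0$ for all large $k$.

The sets $\{H\le h\}$ shrink to $Z^*$ as $h\to0$, and $H_k$ does not increase. If $Z_0$ is close enough to $Z^*$, then (7) gives $\beta_k<1$ for all $k$. When $Y_0\ne Y^*$, (9) then gives $\delta_k>0$ for all $k$. So $Z_k\not\to Z^*$, which means $\lim H_k>0$. ∎

The failure is not caused by our convention for zero gradients.

**Example.** Let both sets be unit discs, and let
$$f=-\tfrac12\langle AX,X\rangle+\tfrac12|Y-(2,0)|^2,\qquad A=\operatorname{diag}(1,4).$$
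Here $X^*=0$ and $Y^*=(1,0)$. The method of [1] always takes $\beta_k=\alpha_k/2\le1/2$. By (9) and Theorem 1, it fails from *every* initial point with $Y_0\ne Y^*$. We show that for an open set of these points neither gradient ever vanishes. For $Q$ this is clear.

The function $\chi$ is smooth and convex, and depends only on $Y$. Also $\psi=|P|+\langle A^{-1}P,P\rangle$. Write $P=se$ with $|e|=1$, and put $\alpha=st$. Then
$$P'=sN,\qquad N=(1-st)e-tAe,\qquad Y'=Y+stV/2 .$$
The gap is strictly convex along the segment, so a root of $dH'/d\alpha=0$ gives the step. This equation is
$$\bigl\langle N/|N|+2sA^{-1}N,\ Ae+se\bigr\rangle=\tfrac12\langle\nabla\chi(Y'),V\rangle. \tag{10}$$

Take $s=0$, $Y=Y^*$ and $e=e_\pm=(2,\pm1)/\sqrt5$. Then (10) has the simple root $t=2/5$, with $N=\frac35e_\mp$. Near these data, $t$ and $e'=N/|N|=\Phi(e,s,Y)$ are therefore smooth functions, and $\frac12\le|N|\le\frac23$.

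For $s=0$, equation (10) reads $\langle e',Ae\rangle=\frac12\langle\nabla\chi(Y),V\rangle$. It is symmetric in $e,e'$ and has a single unit solution $e'$ near $e_\mp$. Hence $\Phi(\cdot,0,Y)$ is an involution. While the process remains near these data, it follows that
$$|e_{k+2}-e_k|+|Y_{k+1}-Y_k|=O(s_k),\qquad \tfrac12s_k\le s_{k+1}\le\tfrac23s_k .$$
The total drift is $O(s_0)$. By induction the process remains there if $s_0>0$, $|e_0-e_+|$ and $|Y_0-Y^*|$ are small. Then $P_k\ne0$ for all $k$.

**3°.** Now let the steps in (2) be arbitrary. They may be chosen with full knowledge of the problem.

**Theorem 2.** *Let the problem be mixed.*

*(a) Either $Y_k=Y^*$ for all large $k$, or*
$$\limsup_{k\to\infty}kH_k\ge\frac{\mu d^2}{2\rho}. \tag{11}$$
*For any given $\mu,d,\rho$, this constant cannot be increased.*

*(b) There is $h>0$ such that, for every $K$, there is a nonempty open set of initial points from which every process (2) with nonincreasing $H_k$ has $H_K\ge h$.*

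Part (a) is in the line of Canon and Cullum [7]. Its two ingredients, oscillation on the scale of the step and the weight retained in (9), also underlie the lower bound for polytopes in [4].

**Proof.** (a) If (11) fails, then $Z_k\to Z^*$. By (7),
$$\beta_k\le(1+o(1))\,\rho\,\frac{H_k+H_{k+1}}{\mu d^2}\le\frac qk$$
for some $q<1$ and all large $k$. Unless $\delta_k$ is eventually zero, (9) gives $\delta_k\ge c'k^{-q}$ for large $k$, with $c'>0$. But by (1),
$$H_k\ge\langle G_k,Z^*-Z_k\rangle\ge\langle G^*,Z^*-Z_k\rangle=\delta_k,$$
which contradicts $H_k=O(1/k)$.

For sharpness take $f=\frac\mu2[(Y-2)^2-X^2]$ on $[-d,d]\times[-1,1]$, with $\lambda_k=\rho$ and $Y_0<1$. Fix $q>1$. Choose steps with $\beta_k<1$ so that $X_k=(-1)^kqd/(2\rho k)$ for large $k$. Then $\beta_k\sim q/k$, so $\chi_k=o(1/k)$, while $k\psi_k\to q\mu d^2/(2\rho)$.

(b) Consider a step with $H'\le H\le h_0$, and let $o(1)$ refer to $h_0\to0$. We have
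$$\chi'\ge\langle Q',\theta_2-Y'\rangle=(1-\beta)\langle Q',V\rangle\ge\chi-o(1)\alpha .$$
Hence $\psi'\le\Delta|P|+o(1)\alpha$. For small $h_0$, the two inequalities (7) now give $\alpha=O(|P|)$.

Take $\bar Y\ne Y^*$ close to $Y^*$, and let $\bar X$ maximize $f(\cdot,\bar Y)$ on $\Omega_X$. Then $\bar X$ is interior, so $P(\bar Z)=0$, and $0<H(\bar Z)<h_0$. Since $|P|\le L|Z-\bar Z|$, each step satisfies $|Z'-\bar Z|\le C|Z-\bar Z|$ with a fixed $C$. Thus $H_K\ge H(\bar Z)/2$ when $Z_0$ is close enough to $\bar Z$. ∎

**4°.** Descent on the gap can be saved by limiting its speed. Let $\mu\ge0$, and take $\alpha_k=\beta_k=\gamma_k$. Stop if $H_k=0$. Take $\gamma_k=1$ if this gives $H_{k+1}\le\frac34H_k$. Otherwise take any $\gamma_k\in(0,1)$ with
$$(1-\tfrac34\gamma_k)H_k\le H_{k+1}\le(1-\tfrac14\gamma_k)H_k. \tag{12}$$
This is Goldstein's two-sided test [8], with the directional derivative replaced by $-H_k$. By (8), the true derivative is far steeper near a mixed saddle point when $P\ne0$.

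If $P=0\ne Q$, choose $\theta_1=X+U$ to maximize $\frac12\langle f_{XX}U,U\rangle+\langle f_{XY}V,U\rangle$ over $\Omega_X$. Proceed symmetrically if $Q=0\ne P$.

Call a set **$r$-strongly convex** if, for each $p\ne0$, the maximizer $\theta(p)$ of $\langle p,\cdot\rangle$ satisfies
$$\langle p,\theta(p)-x\rangle\ge\frac{|p|}{2r}\,|\theta(p)-x|^2\quad\text{for all }x\text{ in the set}. \tag{13}$$
Such a set lies in a ball of radius $r$. Taking $x=\theta(p')$ in (13) gives
$$|\theta(p')-\theta(p)|\le\frac{2r|p'-p|}{|p|},\qquad \langle p',\theta(p')-\theta(p)\rangle\le\frac{r|p'-p|^2}{2|p|}. \tag{14}$$

**Theorem 3.** *This process is well defined. From every initial point it either stops at a saddle point or gives $H_k\to0$. If, in addition, the problem is mixed, $\Omega_Y$ is $r$-strongly convex and $P_k\ne0$ for large $k$, then $H_k=O(1/k)$.*

**Proof.** The last term of (5) is $o(\gamma)$ as $\gamma\to0$. For a component with nonzero gradient this follows from continuity of the maximizer. If $P=0$, then $P'=\gamma(f_{XX}U+f_{XY}V)+o(\gamma)$, and our $\theta_1$ maximizes the linear function given by the leading term. Thus $H'<(1-\gamma/2)H$ for small $\gamma$. If the full step is rejected, the reverse inequality holds at $\gamma=1$. So (12) has a solution.

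Suppose the process does not stop and takes no full step for $a\le j<b$. Put $\pi=\prod_{a\le j<b}(1-\gamma_j)$. Then $Z_b=\pi Z_a+(1-\pi)\bar\theta$, where $\bar\theta$ is a convex combination of these $\theta_j$. By (1),
$$\langle G_b,\bar\theta-Z_b\rangle=\pi\langle G_b,\bar\theta-Z_a\rangle\le\pi\langle G_a,\bar\theta-Z_a\rangle\le\pi H_a .$$
On the other hand, (12) gives $H_{j+1}\ge(1-\gamma_j)H_j+\gamma_jH_b/4$, so $H_b\ge\pi H_a+(1-\pi)H_b/4$. Therefore
$$\tfrac14(1-\pi)H_b\le\max_{a\le j<b}\langle G_b,\theta_b-\theta_j\rangle. \tag{15}$$

If $\sum\gamma_k=\infty$, the right side of (12), which also holds for full steps, gives $H_k\to0$.

Otherwise $Z_k$ tends to some $\bar Z$. Let $S$ be the set of maximizers of $\langle\bar G,\cdot\rangle$ on $\Omega$, and let $s_j\in S$ be nearest to $\theta_j$. By compactness $|s_j-\theta_j|\to0$. For large $a$ put $\pi_\infty=\prod_{j\ge a}(1-\gamma_j)<1$. For $j\ge a$,
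$$\langle\bar G,s_j-\theta_j\rangle\le\langle\bar G-G_j,s_j-\theta_j\rangle\le L\Delta(1-\pi_\infty)|s_j-\theta_j| .$$
Letting $b\to\infty$ in (15), we get $H(\bar Z)\le4L\Delta\sup_{j\ge a}|s_j-\theta_j|$. Letting $a\to\infty$ gives $H(\bar Z)=0$.

Under the additional assumptions, (7) gives $\gamma_k\to0$. The left side of (12) then forces $\sum\gamma_k=\infty$. Fix a small $\tau\le1/4$. For large $b$ choose $a$ with $\tau\le\sum_{a\le j<b}\gamma_j\le2\tau$. Then $1-\pi\ge\tau/2$ and $H_a\le2H_b$.

For $a\le j\le b$, (7) and (13) give $|P_j|=O(H_b)$ and $|V_j|=O(\sqrt{H_b})$. By (4), $|Z_b-Z_j|=O(H_b+\tau\sqrt{H_b})$. Now (14) and (15) yield
$$\tfrac18\tau H_b\le\Delta|P_b|+O(\tau^2H_b+H_b^2),$$
with constants independent of $\tau$. For small $\tau$ this gives $|P_b|\ge c'H_b$ for all large $b$, with $c'>0$.

Once $H_b<c$, (8) and the left side of (12) force $\gamma_b>c|P_b|$. Hence $H_{b+1}\le H_b-\frac14cc'H_b^2$, which implies $H_b=O(1/b)$. ∎

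**5°.** By Theorem 2(b), the descent processes of 3° have no rate that is uniform in the initial point. A uniform rate becomes possible if the gap is allowed to rise.

**Theorem 4.** *Let both sets be $r$-strongly convex, let $\mu>0$, and put $\kappa=L/\mu$. Take $\alpha_k=\beta_k=\gamma_k=2/(k+2)$, $k\ge0$. Then for every initial point*
$$H_k\le C\kappa^6Lr^2/k\qquad(k\ge1),$$
*where $C$ is an absolute constant.*

No weak coupling and no lower bound on the gradients is assumed. The order $1/k$ is exact by Theorem 2(a). We do not claim that the power of $\kappa$ is the best possible.

By scaling, let $L=r=1$. Then $\mu=1/\kappa\le1$ and $|U|,|V|\le2$. By (5),
$$H_{k+1}\le(1-\gamma_k)H_k+8\gamma_k, \tag{16}$$
so $H_k\le8$ for $k\ge1$.

Call $k$ an **$X$-index** if $|P_k|<2\kappa\gamma_k$, a **$Y$-index** if $|Q_k|<2\kappa\gamma_k$, and **regular** if it is neither. At a regular index $k\ge2$, (5) and (14) give
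$$H_{k+1}\le(1-\gamma_k)H_k-\tfrac14\mu\gamma_k|D_k|^2. \tag{17}$$
Put $E_k=\chi_k$ at $X$-indices, $E_k=\psi_k$ at the remaining $Y$-indices, and $E_k=H_k$ at regular indices. Then
$$H_k-4\kappa\gamma_k\le E_k\le H_k .$$

After an $X$-index with a large gap, $X$ may oscillate while $Y$ moves almost in a straight line. We shall follow $Y$ until strong convexity pays for the oscillation. First we control $X$ between $X$-indices.

**Lemma 2.** *Suppose there is no $X$-index $j$ with $i\le j<k$, and let $s=\sum_{i\le j<k}|Y_{j+1}-Y_j|$. Then*
$$|X_k-X_i|\le2\kappa(|P_i|+2s),\qquad \sum_{i\le j<k}\gamma_j\psi_j\le4\kappa(|P_i|+2s)^2 .$$

**Proof.** Put $u_j=f(X_j,Y_j)-f(X_i,Y_j)$ and $\xi=\max_{i\le j\le k}|X_j-X_i|$. By (13), $\psi_j\ge\gamma_j|U_j|^2$ for $i\le j<k$. Moving first $X$ and then $Y$, we get
$$u_{j+1}-u_j\ge\gamma_j\psi_j-\tfrac12\gamma_j^2|U_j|^2-\xi|Y_{j+1}-Y_j|\ge\tfrac12\gamma_j\psi_j-\xi|Y_{j+1}-Y_j| .$$
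Together with strong concavity in $X$, this gives, for $i\le l\le k$,
$$\tfrac12\sum_{i\le j<l}\gamma_j\psi_j-s\xi\le u_l\le(|P_i|+s)|X_l-X_i|-\tfrac\mu2|X_l-X_i|^2 .$$
Choosing $l$ with $|X_l-X_i|=\xi$ gives $\xi\le2\kappa(|P_i|+2s)$. Choosing $l=k$ then bounds the sum. ∎

Fix $K=160000\,\kappa^3$ and $M=13000\,K^2$.

**Lemma 3.** *Suppose $a$ is not regular, $M\gamma_a\le1$ and $E_a\ge M\gamma_a$. Then there is $b>a$ such that*
$$E_b/\gamma_b\le E_a/\gamma_a,\qquad H_j/\gamma_j\le4E_a/\gamma_a\quad(a\le j\le b).$$

**Proof.** We treat an $X$-index $a$, so that $E_a=\chi_a$. The other case follows by exchanging the variables and replacing $f$ by $-f$. Put
$$\gamma=\gamma_a,\quad \varepsilon=M\gamma,\quad w=\max(|V_a|,\varepsilon),\quad T=\lceil K/w\rceil,\quad R=65\kappa K\gamma,\quad \sigma=3R/\varepsilon .$$
Then $w\le2$, $Tw\le2K$, $\sigma\le1/32$ and $\sigma R\le\kappa^2\gamma$.

All indices below lie in $[a,a+2T]$. Write $t_j=\sum_{a\le l<j}\gamma_l$ and $\pi_j=\prod_{a\le l<j}(1-\gamma_l)$. Since $2T\gamma\le4K/M\le1/2$, we have $t_j\le1/2$, $\pi_j\ge1/2$ and $\gamma_j\ge\gamma/2$.

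*Step 1: $Y$ moves almost in a straight line.* We show by induction that
$$|Z_k-Z_a|\le17\kappa^2\gamma+12\kappa t_kw\le R,\qquad |V_k-V_a|\le\sigma w. \tag{18}$$
Assume this for earlier indices. Then the path of $Y$ from $a$ to $k$ has length $s\le2t_kw\le8K\gamma$. Let $i\le k$ be the last $X$-index. By (4), $|X_i-X_a|\le\kappa(4\kappa\gamma+s)$.

If $i<k$, then $|Z_{i+1}-Z_i|\le3\gamma$ and $|P_{i+1}|\le5\kappa\gamma$. Lemma 2 gives $|X_k-X_{i+1}|\le2\kappa(5\kappa\gamma+2s)$. Adding these bounds, we get $|Z_k-Z_a|\le17\kappa^2\gamma+6\kappa s$, which proves the first part of (18).

Since $|Q_a|\ge\chi_a/|V_a|\ge\varepsilon/w$, (14) gives $|V_k-V_a|\le2Rw/\varepsilon+R\le\sigma w$. This completes the induction.

Also $|Q_k|\ge\varepsilon/2-R\ge2\kappa\gamma$, so the interval contains no $Y$-index. Put $v=w/2$ if $w=|V_a|$, and $v=0$ otherwise. Every convex combination of the $V_j$ has norm between $v$ and $2w$.

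*Step 2: a bound on $\chi$.* We have $Y_j-Y_a=(1-\pi_j)(\bar\theta_2-Y_a)$, where $\bar\theta_2$ is a convex combination of the points $\theta_{2l}$. By (14), $\langle Q_a,\theta_{2a}-\bar\theta_2\rangle\le2R\le\sigma\chi_a$. So (3) gives
$$\chi_j\le(\pi_j+\sigma t_j)\chi_a+J_j,\qquad J_j=\langle Q_j-Q_a,V_j\rangle. \tag{19}$$
Here $J_j\le2R$, while $\psi_j\le2|P_j|\le3R$. Hence $H_j\le2\chi_a$, which proves the second assertion of the lemma.

At every $X$-index $i$ we have the better bound
$$J_i\le60\kappa^2\gamma w-\mu t_iv^2. \tag{20}$$
Indeed, if $t_iw<\kappa\gamma$, then (18) gives $J_i\le58\kappa^2\gamma w$, and $\mu t_iv^2\le\kappa\gamma w$.

If $t_iw\ge\kappa\gamma$, write $Y_i-Y_a=t_i\bar V$. By (1),
$$t_i\langle Q_i-Q_a,\bar V\rangle\le4\kappa\gamma|X_i-X_a|-\mu|X_i-X_a|^2-\mu t_i^2v^2\le4\kappa^3\gamma^2-\mu t_i^2v^2 .$$
Divide by $t_i$. Replacing $\bar V$ by $V_i$ costs at most $2\sigma wR\le2\kappa^2\gamma w$, and (20) follows.

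*Step 3: the choice of $b$.* We find $b\ge a+T$ with
$$E_b\le(\pi_b+\sigma t_b)\chi_a+2500\kappa^2\gamma w-\tfrac18\mu t_bv^2. \tag{21}$$
If $[a+T,a+2T]$ contains an $X$-index, take it as $b$ and use (19) and (20).

Otherwise let $i<a+T$ be the last $X$-index. Put $\nu=\lceil\kappa/w\rceil\le T$, so that $\nu w\le3\kappa$. Apply Lemma 2 to the $\nu$ steps beginning at $i+1$. For them $s\le6\kappa\gamma$ and $|P_{i+1}|+2s\le17\kappa\gamma$. Hence some $p\in[i+1,i+\nu]$ satisfies
$$\psi_p\le\frac{4\kappa(17\kappa\gamma)^2}{\nu\gamma/2}\le2312\kappa^2\gamma w,\qquad |Z_p-Z_i|\le43\kappa^2\gamma .$$
Moreover,
$$J_p-J_i\le2w|Z_p-Z_i|+2\sigma wR\le88\kappa^2\gamma w,\qquad \mu(t_p-t_i)v^2\le\kappa\gamma w .$$
With (19) and (20), these estimates give
$$H_p\le(\pi_p+\sigma t_p)\chi_a+2500\kappa^2\gamma w-\mu t_pv^2 .$$
All indices from $p$ to $b=a+2T$ are regular. Apply (17) to these steps, using $|D_j|\ge v$. Every product of the factors $1-\gamma_j$ here lies in $[1/2,1]$, so (21) follows.

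*Step 4: absorbing the error.* Since $t_b\ge K\gamma/(2w)$, we have $2500\kappa^2\gamma w\le\mu t_bw^2/32$. If $v=w/2$, the last term of (21) cancels this. Otherwise $w=\varepsilon\le1$, and the error is at most $t_b\chi_a/32$.

Also $\pi_b\le e^{-t_b}\le1-\frac34t_b$. Thus $E_b\le(1-t_b/2)E_a$. Finally, $\gamma_{j+1}/\gamma_j\ge1-\gamma_j/2$ gives $\gamma_b/\gamma_a\ge1-t_b/2$. ∎

**Proof of Theorem 4.** Let $k_0$ be the first index with $M\gamma_k\le1$. For $1\le k\le k_0$ we have $H_k\le8\le16M\gamma_k$.

Suppose $a\ge k_0$ and $E_a\le16M\gamma_a$, as is true for $a=k_0$. If $a$ is regular, (17) shows that $a+1$ has the same property. If $E_a<M\gamma_a$, then (16) gives $H_{a+1}\le(M+4\kappa+8)\gamma_a\le16M\gamma_{a+1}$, with the same conclusion. In the remaining case Lemma 3 supplies a later index with this property and bounds $H$ in between.

By induction, $H_k\le64M\gamma_k$ for all $k\ge1$. Since $M$ is an absolute multiple of $\kappa^6$, undoing the scaling proves the theorem. ∎
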